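# A DIRECT PROOF OF EXACT PENALIZATION FOR SPARSITY-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparsity constraint can be traded for a penalty on all but the $k$ largest components of the variable. Zhao, Liu, So, and Ma showed that, for a $K$-Lipschitz objective and any penalty weight above $K$, this trade changes neither the global nor the local solutions. Their theorem covers vector sparsity and group sparsity, each with or without nonnegativity, and low rank. This note gives a shorter, self-contained proof of the whole theorem. It rests on one identity: scaling down the small components scales down the penalty by the same factor. The five constraints are treated together, and so are global and local optimality. Apart from the singular value decomposition, the only tool is the triangle inequality.

***Index Terms***— exact penalization, sparsity constraint, rank constraint, local minimizer, elementary proof

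## 1. INTRODUCTION

Many estimation problems ask for a vector with few nonzero entries, a matrix with few nonzero rows, or a matrix of small rank. A popular way to impose such a requirement is to add a continuous penalty to the objective. When the penalty is nonconvex, an algorithm may stop at a local solution, so it matters whether local solutions are preserved along with global ones.

Zhao, Liu, So, and Ma [1, Proposition 2] proved that both are preserved by penalties built from the Ky Fan $k$-norm. Their proof has four parts: an error bound for each constraint, a general exact penalty theorem for global solutions, another for local solutions, and a perturbation argument that excludes infeasible local solutions. The two general theorems are quoted from [2]. The other two parts are written out for vector sparsity only.

We replace the four parts with a single construction and two chains of inequalities. The resulting proof covers all five constraints with the same threshold, and it quotes no result from optimization theory. Its individual steps have precedents, which are credited in Section 3.3. The contribution is the reduction of the entire theorem to these few steps.

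## 2. BACKGROUND

We work in $\mathbb{R}^{m\times n}$ with the Frobenius norm $\|\cdot\|$, and regard vectors as matrices with one column. Each constraint in [1] is specified by a domain $\mathcal{C}$ and a list of *magnitudes* $s_1(\mathbf{X})\ge\dots\ge s_d(\mathbf{X})\ge 0$, as shown in Table 1.

| Constraint | Domain $\mathcal{C}$ | Magnitudes |
|---|---|---|
| Vector sparsity | $\mathbb{R}^{m\times 1}$ | Euclidean norms of the rows |
| Vector sparsity and nonnegativity | $\mathbb{R}_+^{m\times 1}$ | Euclidean norms of the rows |
| Group sparsity | $\mathbb{R}^{m\times n}$ | Euclidean norms of the rows |
| Group sparsity and nonnegativity | $\mathbb{R}_+^{m\times n}$ | Euclidean norms of the rows |
| Low rank | $\mathbb{R}^{m\times n}$ | singular values |

**Table 1.** The five settings.

Given a positive integer $k$, the penalty and the feasible set are

$$\psi(\mathbf{X})=\sum_{i>k}s_i(\mathbf{X}),\qquad \mathcal{A}=\{\mathbf{X}\in\mathcal{C}\mid\psi(\mathbf{X})=0\}.$$

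Thus $\psi$ is the $\ell_1$-norm of the magnitudes minus their Ky Fan $k$-norm, and $\mathcal{A}$ consists of the points of $\mathcal{C}$ with at most $k$ nonzero magnitudes. We compare the constrained problem

$$\min_{\mathbf{X}\in\mathcal{A}}\ f(\mathbf{X}) \tag{1}$$

with the penalized problem

$$\min_{\mathbf{X}\in\mathcal{C}}\ F(\mathbf{X}):=f(\mathbf{X})+\lambda\psi(\mathbf{X}). \tag{2}$$

Nonnegativity, when present, remains a constraint in (2). This agrees with [1], whose error bounds for those cases are relative to the nonnegative orthant. It is also necessary; see Section 4.

Global exactness of such penalties was studied by Gotoh, Takeda, and Tono [3] for smooth objectives, by Bertsimas, Copenhaver, and Mazumder [4] for regularized least squares, by Bi and Pan [5] for rank constraints, and by Lu, Li, and Xiang [6] for Lipschitz objectives. On the local side, Amir, Basri, and Nadler [7] showed that local solutions of penalized linear regression are $k$-sparse once $\lambda$ is large. Yagishita and Gotoh [8] proved feasibility of directional stationary points for more general objectives, under both sparsity and rank penalties.

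## 3. PROPOSED PROOF

We first record the one property of $\psi$ that is needed.

### 3.1. Shrinking the Tail

**Lemma 1.** *In each setting of Table 1, for every $\mathbf{X}\in\mathcal{C}$ there is a matrix $\mathbf{T}$ with $\|\mathbf{T}\|\le\psi(\mathbf{X})$ such that*

$$\mathbf{X}-t\mathbf{T}\in\mathcal{C}\quad\text{and}\quad\psi(\mathbf{X}-t\mathbf{T})=(1-t)\,\psi(\mathbf{X})\qquad\text{for all }t\in[0,1]. \tag{3}$$

The matrix $\mathbf{T}$ is the *tail* of $\mathbf{X}$, that is, what remains after its $k$ largest components are removed. Appendix 6.1 contains the verification.

### 3.2. Exact Penalization

For $r\in(0,\infty]$, call a feasible point of a minimization problem an *$r$-solution* if no feasible point at distance less than $r$ from it has a smaller objective value. A local solution is an $r$-solution for some $r$, and a global solution is an $\infty$-solution.

**Proposition 1.** *In each setting of Table 1, let $f$ be $K$-Lipschitz continuous on $\mathcal{C}$ and let $\lambda>K$. Then, for every $r\in(0,\infty]$:*

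*(a) every $r$-solution of (2) is an $r$-solution of (1);*

*(b) every $2r$-solution of (1) is an $r$-solution of (2).*

*In particular, (1) and (2) have the same **global** solutions and the same **local** solutions.*

The last sentence is Proposition 2 of [1]. The proof, in Appendix 6.2, uses the two ends of the segment in (3): small $t$ gives (a), and $t=1$ gives (b).

### 3.3. Related Work

The proof in [1] uses two constructions. It identifies a nearest sparse point to obtain an error bound, and it soft-thresholds the $(k+1)$-st entry to exclude infeasible local solutions. Lemma 1 does both jobs and never needs a nearest point. For low rank, it therefore needs no best-approximation theorem such as that of Eckart and Young. The proof in [1] also relies on Propositions 9.1.1 and 9.1.2 of [2]. As quoted there, these assume that $\mathcal{A}$ is closed and that (1) has a global solution. Our proof uses neither the propositions nor these two hypotheses.

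The closest precedent for part (a) is the proof of [8, Lemma 6], which also moves in the direction of the negative tail. That argument concerns stationary points. It assumes that $f$ is directionally differentiable, which a Lipschitz function need not be, and it goes through a formula for the directional derivative of the penalty that accounts for ties among the magnitudes. Rank constraints are analyzed separately there. Since (3) holds along a whole segment, we need no derivatives, and ties play no role. The general idea of excluding infeasible local minima by a descent condition on the penalty is standard; see [9, Section 4].

Part (b) adapts the classical argument for distance penalties in Clarke [10, Proposition 2.4.3]. We replace the approximate projection onto $\mathcal{A}$ with a choice between two explicit feasible points. Norkin [11, Theorem 2] also obtains local and global equivalence by following a segment to the feasible set. His penalized function is different, as it evaluates $f$ at a projection, and his proof uses uniqueness and semicontinuity properties of projections.

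### 3.4. Other Norms and Domains

The proof uses the choice of norm only through the equality $\|\mathbf{X}_i\|=s_i$ in Appendix 6.1. This equality also holds for the norm $\sum_i s_i(\mathbf{X})$, which is the $\ell_1$-norm, the $\ell_{2,1}$-norm, or the nuclear norm. Hence Proposition 1 remains true when $K$ and $r$ are measured in that norm. Since that norm dominates the Frobenius norm, the resulting threshold is never worse.

Likewise, the domain matters only through the inclusion in (3). For vector and group sparsity, $\mathcal{C}$ may be any set that is stable under multiplying individual rows by numbers in $[0,1]$. Examples are boxes containing the origin and sets that limit the number of nonzero entries in each row.

## 4. EXAMPLES

*The condition $\lambda>K$ is sharp.* Take $\mathcal{C}=\mathbb{R}^2$ and $k=1$, so that $\psi(\mathbf{x})=\min\{|x_1|,|x_2|\}$. The function $f=-\psi$ is $1$-Lipschitz. For $\lambda=1$ we have $F\equiv0$, so the point $(1,1)\notin\mathcal{A}$ solves (2).

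*Nonnegativity must be kept in (2).* Take $f\equiv0$. The vector $(-1,0,\dots,0)$ minimizes $F$ over $\mathbb{R}^m$ for every $\lambda>0$, but it is not nonnegative.

*Sparse linear regression.* The objective used in [1] is $f(\mathbf{x})=\sqrt{\|\mathbf{A}\mathbf{x}-\mathbf{y}\|_2^2+\epsilon}$, with threshold $\|\mathbf{A}\|_2$. Let $\mathbf{a}_j$ be the columns of $\mathbf{A}$. As $f(\mathbf{x})$ is the Euclidean norm of $(\mathbf{A}\mathbf{x}-\mathbf{y},\sqrt{\epsilon})$,

$$|f(\mathbf{x})-f(\mathbf{z})|\le\|\mathbf{A}(\mathbf{x}-\mathbf{z})\|_2\le\max_j\|\mathbf{a}_j\|_2\,\|\mathbf{x}-\mathbf{z}\|_1.$$

By Section 3.4, the weaker condition $\lambda>\max_j\|\mathbf{a}_j\|_2$ suffices. For $\epsilon=0$, this is the threshold found in [7].

## 5. CONCLUSION

We have derived the exact penalization theorem of [1], for all five constraints and for both kinds of solution, from the linear decay of the penalty as the tail is shrunk. The argument needs no projections, derivatives, or general penalty theorems.

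## 6. APPENDIX

### 6.1. Proof of Lemma 1

Put $s_i=s_i(\mathbf{X})$ and write $\mathbf{X}=\mathbf{X}_1+\dots+\mathbf{X}_d$ with $\|\mathbf{X}_i\|=s_i$, as follows. For row norms, $\mathbf{X}_i$ keeps the $i$-th longest row of $\mathbf{X}$ and is zero elsewhere, with ties broken arbitrarily. For singular values, $\mathbf{X}_i=s_i\mathbf{u}_i\mathbf{v}_i^\top$ is the $i$-th term of a singular value decomposition.

Let $\mathbf{T}=\sum_{i>k}\mathbf{X}_i$. The triangle inequality gives $\|\mathbf{T}\|\le\psi(\mathbf{X})$. The magnitudes of $\mathbf{X}-t\mathbf{T}$ are

$$s_1\ge\dots\ge s_k\ge(1-t)s_{k+1}\ge\dots\ge(1-t)s_d,$$

so $\psi(\mathbf{X}-t\mathbf{T})=(1-t)\psi(\mathbf{X})$. In the two settings where $\mathcal{C}$ is an orthant, each row has been multiplied by $1$ or by $1-t\ge0$, so $\mathbf{X}-t\mathbf{T}$ stays in $\mathcal{C}$. ∎

### 6.2. Proof of Proposition 1

**(a)** Let $\mathbf{X}$ be an $r$-solution of (2), with tail $\mathbf{T}$. For small $t>0$, optimality, the Lipschitz bound, and Lemma 1 give

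$$0\le F(\mathbf{X}-t\mathbf{T})-F(\mathbf{X})\le tK\|\mathbf{T}\|-t\lambda\psi(\mathbf{X})\le t(K-\lambda)\psi(\mathbf{X}).$$

Since $\lambda>K$, this forces $\psi(\mathbf{X})=0$, that is, $\mathbf{X}\in\mathcal{A}$. As $F=f$ on $\mathcal{A}\subseteq\mathcal{C}$, the point $\mathbf{X}$ is an $r$-solution of (1).

**(b)** Let $\mathbf{Z}$ be a $2r$-solution of (1). Take any $\mathbf{X}\in\mathcal{C}$ with $\|\mathbf{X}-\mathbf{Z}\|<r$, and let $\mathbf{T}$ be its tail. Both $\mathbf{Z}$ and $\mathbf{X}-\mathbf{T}$ lie in $\mathcal{A}$, the latter by (3) with $t=1$. Let $\mathbf{Y}$ be whichever of the two is nearer to $\mathbf{X}$ (either one in a tie). Then $\|\mathbf{Y}-\mathbf{Z}\|\le2\|\mathbf{X}-\mathbf{Z}\|<2r$ and $\|\mathbf{Y}-\mathbf{X}\|\le\|\mathbf{T}\|\le\psi(\mathbf{X})$. Hence

$$F(\mathbf{Z})=f(\mathbf{Z})\le f(\mathbf{Y})\le f(\mathbf{X})+K\psi(\mathbf{X})\le F(\mathbf{X}),$$

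so $\mathbf{Z}$ is an $r$-solution of (2). ∎
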